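\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\normmm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Lieb's Concavity Theorem for Unitarily Invariant Functions:\\ Exact Ranges and Determinant Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each matrix size $n\ge2$, each invertible $K$ and all nonzero real $p,q$, we characterize the unitarily invariant functions $\phi$ for which $\phi(B^{q/2}K^*A^pKB^{q/2})$ is jointly convex, or jointly concave, in positive definite $A,B$. For $s>0$ and any given symmetric norm, we also find all exponents for which $(\det A)^{as}(\det B)^{bs}\normmm{(B^{q/2}K^*A^pKB^{q/2})^s}$ is jointly convex for every $K$. The determinant weights carry convexity past the classical bound $p\le2$, to every $2<p<2n/(n-1)$. This threshold is sharp: for $p\neq0$, some unitarily invariant $\phi$ that is not a function of the determinant makes $\phi(K^*A^pK)$ convex for all invertible $K$ if and only if $|p|\le 2n/(n-1)$.
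\end{abstract}

\section{Introduction}

Throughout, $n\ge2$. We write $\Mn$ for the complex $n\times n$ matrices and $\Pn$ for the positive definite ones. The $\alpha$-$z$ R\'enyi relative entropies \cite{AD15} are built from the trace function
\begin{equation}\label{eq:trace}
(A,B)\mapsto\tr\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s,\qquad A,B\in\Pn,\quad K\in\Mn,
\end{equation}
and their data processing inequality rests on its convexity or concavity. Let $s>0$ and $p\ge q$. Then \eqref{eq:trace} is jointly concave if $0\le q\le p\le1$ and $s(p+q)\le1$. It is jointly convex if $-1\le q\le p\le0$, or if $1\le p\le2$, $-1\le q\le0$ and $s(p+q)\ge1$. These results go back to Lieb \cite{Lieb73}, Epstein \cite{Eps73} and Ando \cite{Ando79}. They were extended in \cite{CL08,Hia13,CFL16,Hia16} and completed by Zhang \cite{Z20}. For the trace, the ranges cannot be enlarged \cite{Hia13,Z20}.

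The trace can be replaced by other functions of the eigenvalues. Shi \cite{Shi19} gave variational representations for symmetric norms, and proved the concavity statement for the symmetric anti-norms that satisfy a H\"older inequality \cite[Theorem 4.4]{Shi19}. Huang \cite{Huang19} proved it for all monotone concave unitarily invariant functions, with no H\"older condition. More recently, Zhou \cite{Zhou26} lifted both the concavity and the convexity statements to operator inequalities up to unitary conjugation, and these imply the versions for all symmetric norms and anti-norms. All these theorems give sufficient conditions, within the range of exponents known for the trace.

That range is not necessary for every function. For example, the anti-norm $\Delta(X)=(\det X)^{1/n}$ gives joint concavity whenever $p,q\ge0$ and $s(p+q)\le1$. In this paper we ask which functions work for which exponents, in a fixed dimension. We obtain three answers.

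First, for $pq\ne0$ and a fixed invertible $K$, Theorem \ref{thm:class} describes all unitarily invariant $\phi:\Pn\to\mathbb R$ for which $\phi(B^{q/2}K^*A^pKB^{q/2})$ is jointly convex or concave. No monotonicity, homogeneity or regularity is assumed. Sufficiency follows from \cite{Huang19,Zhou26} and the concavity of $\Delta$; the new part is necessity. Likewise, the range in Shi's theorem is the exact range of concavity for all $K$, for each single anti-norm other than the multiples of $\Delta$ (Corollary \ref{cor:anti}).

Second, Theorem \ref{thm:weighted} gives, for $s>0$ and each symmetric norm, the exact range in which
\[
(\det A)^{as}(\det B)^{bs}\normmm{\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s}
\]
is jointly convex for all $K$. It also gives the exact range of concavity for all anti-norms. The case $a=b=0$ contains Theorems 4.2 and 4.4 of \cite{Shi19}. With suitable weights, convexity holds for $2<p<2n/(n-1)$, where $A^p$ is not operator convex.

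Third, Theorem \ref{thm:threshold} shows that $2n/(n-1)$ is the exact threshold in one variable, among all unitarily invariant functions that are not functions of the determinant.

Section 2 contains the variational representations used for sufficiency. Section 3 obtains necessary conditions by passing to a limit in which $A$ is replaced by a triangular matrix. Section 4 treats determinant weights, and Section 5 treats general unitarily invariant functions.

\section{Young Inequality and Variational Representations}

A function $\phi:\Pn\to\mathbb R$ is \emph{unitarily invariant} if it depends only on the vector $\lambda(X)$ of eigenvalues. We call it nondecreasing or nonincreasing if it is so in each eigenvalue, and \emph{determinantal} if it depends only on $\det X$. A \emph{symmetric anti-norm} $\normmm{\cdot}_!$ is a continuous, nonnegative, unitarily invariant, positively homogeneous and superadditive function on the positive semidefinite matrices \cite{BH14}. It is concave and nondecreasing. The Ky Fan norm $\|X\|_{(k)}$ and the Ky Fan anti-norm $\|X\|_{\{k\}}$ are the sums of the $k$ largest and the $k$ smallest eigenvalues.

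For $M\in\Pn$ and $\alpha>0$, Cauchy's interlacing theorem gives
\begin{equation}\label{eq:fan}
\|M^{\frac1\alpha}\|_{\{k\}}=\min_V\tr(V^*MV)^{\frac1\alpha},\qquad
\|M^{\frac1\alpha}\|_{(k)}=\max_V\tr(V^*MV)^{\frac1\alpha},
\end{equation}
where $V$ runs over the $n\times k$ isometries. For $M,N\in\mathcal P_k$ and $\alpha,\beta>0$, the H\"older inequality \cite[(IV.43)]{Bha97} gives the Young inequality
\begin{equation}\label{eq:young}
\tr(N^{\frac12}MN^{\frac12})^{\frac1{\alpha+\beta}}\le\frac{\alpha}{\alpha+\beta}\tr M^{\frac1\alpha}+\frac{\beta}{\alpha+\beta}\tr N^{\frac1\beta}.
\end{equation}
The next theorem combines the variational formulas of \cite{Z20,Shi19} with the compression arguments of \cite{Huang19,Zhou26}.

\begin{theorem}\label{thm:var}
Let $M,N\in\Pn$, $\alpha>0$, $\alpha+\beta>0$ and $F=(N^{1/2}MN^{1/2})^{1/(\alpha+\beta)}$. Let $X,Y$ run over the $n\times k$ matrices of rank $k$.
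\begin{enumerate}
\item[(i)] If $\beta>0$, then
\[
\|F\|_{\{k\}}=\min_{X^*Y=I}\left\{\frac{\alpha}{\alpha+\beta}\tr(X^*MX)^{\frac1\alpha}+\frac{\beta}{\alpha+\beta}\tr(Y^*NY)^{\frac1\beta}\right\}.
\]
\item[(ii)] If $\beta<0$, then
\[
\|F\|_{(k)}=\max_{X}\left\{\frac{\alpha}{\alpha+\beta}\tr(X^*MX)^{\frac1\alpha}+\frac{\beta}{\alpha+\beta}\tr(X^*N^{-1}X)^{-\frac1\beta}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=X^*N^{-1}X$. Then $V=N^{-1/2}XR^{-1/2}$ is an isometry, and
\[
G:=R^{-\frac12}X^*MXR^{-\frac12}=V^*F^{\alpha+\beta}V.
\]
By \eqref{eq:fan}, $\tr G^{1/(\alpha+\beta)}$ lies between $\|F\|_{\{k\}}$ and $\|F\|_{(k)}$. If $X^*Y=I$, then
\[
Y^*NY\ge Y^*N^{\frac12}VV^*N^{\frac12}Y=R^{-1}.
\]
So \eqref{eq:young} for the pair $(X^*MX,R^{-1})$ gives ``$\le$'' in (i). Applied to $(G,R)$ with exponents $(\alpha+\beta,-\beta)$, it gives ``$\ge$'' in (ii).

For equality, choose an isometry $V$ with $FV=V\Lambda$, where the diagonal matrix $\Lambda$ holds the $k$ relevant eigenvalues. Take $X=N^{1/2}V\Lambda^{-\beta/2}$ and $Y=N^{-1/2}V\Lambda^{\beta/2}$. Then $X^*Y=I$, $X^*MX=\Lambda^\alpha$, $Y^*NY=\Lambda^\beta$ and $X^*N^{-1}X=\Lambda^{-\beta}$.
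\end{proof}

The passage to other functions is standard; compare \cite[Theorem 2.7]{Huang19}.

\begin{lemma}\label{lem:fan}
Let $F$ map a convex set into $\Pn$, and let $\psi$ be symmetric and convex on $(0,\infty)^n$. Then $\psi(\lambda(F))$ is convex if $\psi$ is nondecreasing and all $\|F\|_{(k)}$ are convex, or if $\psi$ is nonincreasing and all $\|F\|_{\{k\}}$ are concave.
\end{lemma}

\begin{proof}
The function $\psi$ is the maximum of its supporting affine functions $\langle w,x\rangle+c$. By symmetry, each may be replaced by $\langle w^\downarrow,x^\downarrow\rangle+c$, where the arrow denotes decreasing rearrangement. In the first case $w\ge0$, and $\langle w^\downarrow,\lambda(F)^\downarrow\rangle$ is a nonnegative combination of the $\|F\|_{(k)}$. In the second case $w\le0$, and it is a nonpositive combination of the $\|F\|_{\{k\}}$.
\end{proof}

\section{Triangular Limits of Matrix Powers}

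Let $p\ne0$. We call $\Phi:\Pn\to\mathbb R$ \emph{$p$-convex} if $A\mapsto\Phi(K^*A^pK)$ is convex for every invertible $K$. Such a function is continuous. Also, $\Phi$ is $p$-convex if and only if $X\mapsto\Phi(X^{-1})$ is $(-p)$-convex.

Let $\mathcal T_n$ be the convex cone of lower triangular matrices with positive diagonal. For $S\in\mathcal T_n$ with diagonal part $D_S$, put
\[
X_p(S)=SD_S^{p-2}S^*.
\]
We write $E_{ij}$ for the matrix units. For real $\tau$,
\begin{equation}\label{eq:block}
X_p(\diag(x)+\tau E_{21})=\begin{pmatrix}x_1^p&\tau x_1^{p-1}\\ \tau x_1^{p-1}&\tau^2x_1^{p-2}+x_2^p\end{pmatrix}\oplus\diag(x_3^p,\dots,x_n^p).
\end{equation}

\begin{theorem}\label{thm:tri}
If $p>1$ and $\Phi$ is $p$-convex, then $\Phi\circ X_p$ is convex on $\mathcal T_n$.
\end{theorem}

\begin{proof}
Fix $x>0$, $u\in\mathbb C^{n-1}$ and $A'\in\mathcal P_{n-1}$, and put
\[
A_\eps=\begin{pmatrix}x&\eps^{p/2}u^*\\ \eps^{p/2}u&\eps A'\end{pmatrix},\qquad J=1\oplus\eps^{p/2}I.
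\]
As $\eps\downarrow0$ we have $\eps^p=o(\eps)$, so $A_\eps$ is eventually positive definite. Its largest eigenvalue $\mu$ tends to $x$. A corresponding eigenvector is $(1,z)$, where
\[
z=\eps^{p/2}(\mu-\eps A')^{-1}u=\eps^{p/2}(u/x+o(1)).
\]
The unitary matrix
\[
U=\begin{pmatrix}1&-z^*\\ z&I\end{pmatrix}\left((1+z^*z)^{-\frac12}\oplus(I+zz^*)^{-\frac12}\right)
\]
satisfies $U^*A_\eps U=\mu\oplus\eps(A'+o(1))$ and $J^{-1}UJ\to\left(\begin{smallmatrix}1&0\\u/x&I\end{smallmatrix}\right)$. Therefore
\begin{equation}\label{eq:limit}
\begin{aligned}
J^{-1}A_\eps^pJ^{-1}&=(J^{-1}UJ)\left(\mu^p\oplus(A'+o(1))^p\right)(J^{-1}UJ)^*\\
&\longrightarrow\begin{pmatrix}x^p&x^{p-1}u^*\\x^{p-1}u&x^{p-2}uu^*+A'^p\end{pmatrix}.
\end{aligned}
\end{equation}

We claim that, on any finite subset of $\mathcal T_n$, the map $X_p$ can be approximated arbitrarily well by maps $S\mapsto K^*L(S)^pK$. Here $K$ is invertible, and $L$ is real-linear and positive definite on the subset. The claim is trivial in size one. For the induction step, write
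\[
S=\begin{pmatrix}x&0\\w&S'\end{pmatrix},\qquad
X_p(S)=\begin{pmatrix}x^p&x^{p-1}w^*\\x^{p-1}w&x^{p-2}ww^*+X_p(S')\end{pmatrix},
\]
and choose $K',L'$ for the finitely many corners $S'$. Let $L(S)=A_\eps$ with $A'=L'(S')$ and $u=(K'^*)^{-1}w$, and let $K=J^{-1}(1\oplus K')$. For small $\eps$, \eqref{eq:limit} gives the claim.

Apply the claim to two matrices and a convex combination of them. The convexity inequality for $\Phi(K^*L(S)^pK)$ passes to the limit, since $\Phi$ is continuous.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\phi$ be unitarily invariant and $p$-convex.
\begin{enumerate}
\item[(i)] If $0<p<1$, then $\phi$ is nonincreasing.
\item[(ii)] If $p>1$ and $\phi$ is nonincreasing, then $\phi$ is determinantal.
\item[(iii)] If $p>2$ and $\phi$ is nondecreasing, then $\phi$ is determinantal.
\item[(iv)] If $p>2n/(n-1)$, then $\phi$ is determinantal.
\end{enumerate}
\end{theorem}

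\begin{proof}
(i) Fix $x\in(0,\infty)^n$ and $0<u<1$. Put
\[
A_\pm=\begin{pmatrix}1&\pm\sqrt{u\eps}\\ \pm\sqrt{u\eps}&\eps\end{pmatrix}\oplus I,\qquad K=\diag(x_1,\eps^{-p}x_2,x_3,\dots,x_n)^{\frac12}.
\]
The $2\times2$ block has eigenvalues $1+O(\eps)$ and $\eps(1-u+o(1))$. Its unit eigenvectors are within $O(\sqrt\eps)$ of the standard basis. Since $p<1$,
\[
KA_\pm^pK\to\diag(x_1,(1-u)^px_2,x_3,\dots,x_n).
\]
The midpoint $A$ of $A_+$ and $A_-$ satisfies $KA^pK=\diag(x)$. By convexity, lowering $x_2$ cannot lower $\phi$.

For the other parts, let $g=\phi\circ X_p$. This function is continuous, convex, and invariant under conjugation by diagonal unitaries. We first show that $\phi$ is determinantal if there are $S_k\in\mathcal T_n$ and $\rho_k\to\infty$ with
\begin{equation}\label{eq:recession}
\sup_kg(S_k)<\infty,\qquad S_k/\rho_k\to E_{21}.
\end{equation}
For diagonal $D\in\mathcal T_n$ and $\tau>0$, the matrices $(1-\tau/\rho_k)D+(\tau/\rho_k)S_k$ tend to $D+\tau E_{21}$. Hence $g(D+\tau E_{21})\le g(D)$. The left side is even and convex in $\tau$, so it is constant. Now take $x_1=x_2$ in \eqref{eq:block}. As $\tau$ varies, the eigenvalues of the block run through all positive pairs with product $x_1^{2p}$. Thus $\phi$ is unchanged when two eigenvalues are replaced by two others with the same product. Repeating this shows that $\phi$ is determinantal.

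(ii) Take $\rho_k=k^{1+p/2}$ and $S_k=kI+\rho_kE_{21}$. The block in \eqref{eq:block} has determinant $k^{2p}$ and trace at most $3k^{2p}$. So $X_p(S_k)\ge I/3$ and $g(S_k)\le\phi(I/3)$, which gives \eqref{eq:recession}.

(iii) Take $\rho_k=k^{p/2-1}$ and $S_k=k^{-1}I+\rho_kE_{21}$. The block has trace at most $3$, so $g(S_k)\le\phi(3I)$. Again \eqref{eq:recession} holds.

(iv) The hypothesis says that $(n-1)(p/2-1)>1$. Fix $t>1$ with $t^{(n-1)(p/2-1)}\ge8nt$, and put $D=\diag(t^n,1,\dots,1)$. Let $\Omega$ be a sublevel set of $g$ containing
\[
I+E_{21},\qquad 2D-I,\qquad \frac{t}{2t-1}I.
\]
Suppose that $I+\rho E_{21}\in\Omega$ with $\rho\ge1$. We show that $I+\rho'E_{21}\in\Omega$ for some $\rho'\ge2\rho$. Iteration then gives \eqref{eq:recession}.

By convexity, $S=D+\frac\rho2E_{21}\in\Omega$. We have $X_p(S)=TT^*$, where $T=SD^{p/2-1}$ satisfies
\[
\det T=t^{np/2},\qquad \|T\|\ge T_{21}=\frac\rho2\,t^{n(p/2-1)}.
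\]
Horn's theorem \cite{Horn54} states that a matrix with prescribed eigenvalues and singular values exists whenever the moduli of the former are log-majorized by the latter. A positive constant vector is log-majorized by every positive vector with the same product. After Schur triangularization, we thus obtain a lower triangular $T'$ with the singular values of $T$ and with all diagonal entries equal to $t^{p/2}$.

The matrix $S'=t^{1-p/2}T'$ has diagonal $tI$ and satisfies $X_p(S')=T'T'^*$. So $S'\in\Omega$. Since $\|S'\|\ge4nt\rho$, some entry satisfies $|S'_{ij}|\ge4t\rho$, and necessarily $i>j$. Average $S'$ over conjugation by the diagonal sign matrices with entries $1$ in positions $i$ and $j$. This gives $tI+S'_{ij}E_{ij}\in\Omega$. The matrix $tI+|S'_{ij}|E_{21}$ has the same diagonal and singular values, so it also lies in $\Omega$. Finally,
\[
\frac1{2t}\left(tI+|S'_{ij}|E_{21}\right)+\left(1-\frac1{2t}\right)\frac t{2t-1}I=I+\frac{|S'_{ij}|}{2t}E_{21}\in\Omega,
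\]
and $|S'_{ij}|/(2t)\ge2\rho$.
\end{proof}

\section{Lieb's Concavity Theorem with Determinant Weights}

We start from the theorems of Epstein \cite{Eps73} and Carlen--Lieb \cite[Theorem 1.1]{CL08}.

\begin{theorem}\label{thm:ECL}
For $X\in\Mn$, the function $A\mapsto\tr(X^*A^pX)^{1/p}$ on $\Pn$ is concave if $0<p\le1$ and convex if $1\le p\le2$.
\end{theorem}

Put $P_{p,a}(A)=(\det A)^aA^p$. This map is homogeneous of degree $\alpha=p+na$. Define
\begin{align*}
\mathcal E&=\{(p,a):\ |p|\le1,\ a\ge0,\ p+a\ge0\},\\
\mathcal C_n&=\{(p,a):\ p\ge1,\ -p/n<a\le\min\{0,2-p\}\}.
\end{align*}
When $n=2$, the linear bijection $A\mapsto(\tr A)I-A=(\det A)A^{-1}$ of $\mathcal P_2$ turns $P_{p,a}$ into $P_{-p,p+a}$. \emph{We therefore enlarge $\mathcal C_2$ by its image under $(p,a)\mapsto(-p,p+a)$.} This reflection preserves $\alpha$ and $\mathcal E$. Note that $\alpha>0$ on $\mathcal C_n$ and on $\mathcal E\setminus\{(0,0)\}$.

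One part of $\mathcal C_2$ needs a direct computation, which we do first.

\begin{lemma}\label{lem:two}
Let $3<p<4$, $\alpha=4-p$ and $v\in\mathbb C^2$. Then $U(A)=\langle v,P_{p,2-p}(A)v\rangle^{1/\alpha}$ is convex on $\mathcal P_2$.
\end{lemma}

\begin{proof}
We may take $v=e_1$. Then $U$ depends only on $A_{11}$, $A_{22}$ and $|A_{12}|$. An even convex function of a real variable is nondecreasing in its modulus, so it suffices to treat real $A$. By homogeneity and continuity, it suffices to check the Hessian at
\[
A=\cosh t\;I+\sinh t\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad t>0.
\]
Since $U$ has degree one, the direction $A$ lies in the kernel of the Hessian. With subscripts denoting derivatives,
\[
A_{tt}=A,\qquad A_{t\theta}=\coth t\,A_\theta,\qquad A_{\theta\theta}=\sinh^2t\,A-\sinh t\cosh t\,A_t.
\]
So the entries of the Hessian in the directions $A_t,A_\theta$ are
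\[
U_{tt}-U,\qquad U_{t\theta}-\coth t\,U_\theta,\qquad U_{\theta\theta}+\sinh t\cosh t\,U_t-\sinh^2t\,U.
\]
Write $C=\cosh pt$ and $S=\sinh pt$. Then $U=G^{1/\alpha}$ with $G=C+S\cos\theta$. Put $y=(S+C\cos\theta)/G$ and $z=\sin\theta/G$. We have $y^2+z^2=1$ and
\[
(G_t,G_\theta,G_{tt},G_{t\theta},G_{\theta\theta})=G\cdot\left(py,\,-Sz,\,p^2,\,-pCz,\,S(S-Cy)\right).
\]
In the basis $A_t,-A_\theta/S$, the Hessian is therefore $U/\alpha$ times
\[
\begin{pmatrix}p^2-\alpha+\kappa p^2y^2&z(m+\kappa py)\\ z(m+\kappa py)&\sigma-\eta y+\kappa z^2\end{pmatrix},
\]
where $\kappa=1/\alpha-1>0$ and
\[
m=p\coth pt-\coth t,\qquad \sigma=1-\frac{\alpha\sinh^2t}{S^2},\qquad \eta=\frac{SC-p\sinh t\cosh t}{S^2}.
\]
The first entry is positive, and the determinant is
\[
\delta=(p^2-\alpha+\kappa p^2y^2)(\sigma-\eta y)+(1-y^2)\left[\kappa(p^2-\alpha)-m^2-2\kappa pmy\right].
\]

We claim that
\begin{equation}\label{eq:bounds}
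0\le\eta\le\sigma\le1,\qquad 0\le m\le(p-1)\sigma.
\end{equation}
The lower bounds hold because $\sinh u/u$ and $u\coth u$ increase on $(0,\infty)$. The function $S^2(\sigma-\eta)$ vanishes at $t=0$, and its derivative is
\[
p\cosh2t-\alpha\sinh2t-pe^{-2pt}\ge p(e^{-2t}-e^{-2pt})\ge0.
\]
Finally, $S\ge p\sinh t$, $S\ge e^t\sinh t$ and $(p-1)\alpha\le2$. Hence
\[
p-1-m=\frac{e^{-t}}{\sinh t}-\frac{pe^{-pt}}{S}\ge\frac{e^{-t}-e^{-3t}}{\sinh t}=2e^{-2t}\ge(p-1)(1-\sigma).
\]
This proves \eqref{eq:bounds}.

If $y\le0$, then \eqref{eq:bounds} gives $\delta\ge(p^2-\alpha)\sigma-m^2\ge(2p-1-\alpha)\sigma\ge0$. If $0\le y\le1$, it gives $\delta\ge\sigma(1-y)h(y)$, where
\[
h(y)=p^2-\alpha+\kappa p^2y^2+(1+y)\left[\kappa(p^2-\alpha)-(p-1)^2-2\kappa p(p-1)y\right].
\]
This quadratic has leading coefficient $\kappa p(2-p)<0$. Also $h(-1)>0$ and $h(1)=(p-2)(3-p+\kappa\alpha)=0$. So $h\ge0$ on $[-1,1]$, and $\delta\ge0$.
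\end{proof}

\begin{theorem}\label{thm:one}
Let $X\in\Mn$ and $\alpha=p+na$. The function
\[
A\mapsto\tr\left(X^*P_{p,a}(A)X\right)^{\frac1\alpha}
\]
on $\Pn$ is concave if $(p,a)\in\mathcal E\setminus\{(0,0)\}$ and convex if $(p,a)\in\mathcal C_n$.
\end{theorem}

\begin{proof}
By continuity we may take $X$ invertible. Note also that the statement for square $X$ includes $n\times k$ matrices with $k\le n$, by adding zero columns.

Let $(p,a)\in\mathcal E\setminus\{(0,0)\}$. If $p=0$, the function is a multiple of $\Delta$, which is concave. Otherwise put
\[
F(A)=(X^*A^pX)^{\frac1p}=\left(X^{-1}A^{-p}(X^*)^{-1}\right)^{-\frac1p}.
\]
By \eqref{eq:fan} and Theorem \ref{thm:ECL} with exponent $|p|$, all $\|F(A)\|_{\{k\}}$ are concave. The product of the eigenvalues $\mu_i$ of $F(A)$ is a constant multiple of $\det A$. So our function is a positive multiple of
\[
\sum_i\mu_i^{(p+a)/\alpha}\prod_{j\ne i}\mu_j^{a/\alpha}.
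\]
In each term the exponents are nonnegative and sum to one. The sum is thus symmetric, concave and nondecreasing in $\mu$, and Lemma \ref{lem:fan} applies to its negative.

Now let $(p,a)\in\mathcal C_n$. Using the reflection if $n=2$, we may assume $p\ge1$. Suppose first that $a=a_0:=\min\{0,2-p\}$. For $p\le2$, the assertion is Theorem \ref{thm:ECL}.

For $2<p\le3$, put $R=P_{2-p,p-2}(A)$ and $r=(n-1)(p-2)$. Then $P_{p,a}(A)=AR^{-1}A$ and $\alpha=2-r$, so $0<r<2$. We use Schatten duality, in the spirit of Zhang's treatment of three-matrix trace functions \cite{Z21}. Since $2/\alpha$ and $2/r$ are conjugate exponents,
\[
\tr|W|^{\frac2\alpha}=\max_{Y\in\Mn}\left\{\frac2\alpha\operatorname{Re}\tr Y^*W-\frac r\alpha\tr|Y|^{\frac2r}\right\}.
\]
Taking $W=R^{-1/2}AX$ and $Y=R^{1/2}Z$, we obtain
\[
\tr\left(X^*P_{p,a}(A)X\right)^{\frac1\alpha}=\max_{Z\in\Mn}\left\{\frac2\alpha\operatorname{Re}\tr Z^*AX-\frac r\alpha\tr\left(Z^*P_{2-p,p-2}(A)Z\right)^{\frac1r}\right\}.
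\]
The pair $(2-p,p-2)$ lies in $\mathcal E$ and has degree $r$. By the first part, the right side is a maximum of convex functions of $A$.

For $p>3$, the condition $\alpha=2n-(n-1)p>0$ forces $n=2$ and $p<4$. Since $1/\alpha>1$, the function is the maximum of $\sum_i\langle Xu_i,P_{p,a}(A)Xu_i\rangle^{1/\alpha}$ over orthonormal bases $(u_i)$. It is convex by Lemma \ref{lem:two}.

Finally, let $a<a_0$. Put $\alpha_0=p+na_0$ and $\ell=\alpha_0/\alpha>1$. Let $\nu(A)$ be the Schatten $\ell$-norm of $(X^*P_{p,a_0}(A)X)^{1/\alpha_0}$. By the case just proved, \eqref{eq:fan} and Lemma \ref{lem:fan}, $\nu$ is convex. Our function equals $\nu(A)^\ell\Delta(A)^{1-\ell}$. It is convex, because $u^\ell v^{1-\ell}$ is jointly convex, increasing in $u$ and decreasing in $v$.
\end{proof}

\begin{theorem}\label{thm:weighted}
Let $s>0$ and $p,q,a,b\in\mathbb R$. Put $\alpha=p+na$, $\beta=q+nb$ and
\[
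G_K(A,B)=(\det A)^{as}(\det B)^{bs}\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s,\qquad A,B\in\Pn.
\]
\begin{enumerate}
\item[(i)] Fix any symmetric norm. Then $\normmm{G_K}$ is jointly convex for every $K\in\Mn$ if and only if one of the following holds:
\begin{itemize}
\item both $(p,a)$ and $(q,b)$ lie in $-\mathcal E$;
\item one pair lies in $\mathcal C_n$, the other lies in $-\mathcal E$, and $s(\alpha+\beta)\ge1$.
\end{itemize}
\item[(ii)] The function $\normmm{G_K}_!$ is jointly concave for every $K\in\Mn$ and every symmetric anti-norm if and only if both pairs lie in $\mathcal E$ and $s(\alpha+\beta)\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We may assume that $K$ is invertible and that the pairs are not both zero. Put
\[
M=K^*P_{p,a}(A)K,\qquad N=P_{q,b}(B),\qquad F=(N^{\frac12}MN^{\frac12})^{\frac1{\alpha+\beta}}.
\]
We have the following two facts.
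\begin{enumerate}
\item[(A)] If both pairs lie in $\mathcal E$, or both in $-\mathcal E$, then all $\|F\|_{\{k\}}$ are jointly concave.
\item[(B)] If one pair lies in $\mathcal C_n$, the other in $-\mathcal E$, and $\alpha+\beta>0$, then all $\|F\|_{(k)}$ are jointly convex.
\end{enumerate}
Indeed, $F$ is unchanged when all four exponents change sign and $K$ becomes $(K^*)^{-1}$. Its eigenvalues are unchanged when $(A,p,a)$ and $(B,q,b)$ are exchanged and $K$ becomes $K^*$. So we may assume $\alpha>0$. If $\beta\ne0$, Theorems \ref{thm:var} and \ref{thm:one} express the function in (A) as a minimum of concave functions, and the function in (B) as a maximum of convex functions. If $\beta=0$, then $N=I$, and we use \eqref{eq:fan} in place of Theorem \ref{thm:var}.

Now $G_K=F^t$ with $t=s(\alpha+\beta)$. The function $x\mapsto\normmm{\diag(x)^t}$ is convex and nonincreasing for $t<0$, and convex and nondecreasing for $t\ge1$. The function $x\mapsto-\normmm{\diag(x)^t}_!$ is convex and nonincreasing for $0<t\le1$. Lemma \ref{lem:fan} gives all the assertions.

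\emph{Necessity.} For $K=vw^*$, the function $\normmm{G_K}$ is a positive multiple of
\begin{equation}\label{eq:rankone}
\langle v,P_{p,a}(A)v\rangle^s\,\langle w,P_{q,b}(B)w\rangle^s.
\end{equation}
In (ii) we use the trace, which gives the same expression. For $v=w=e_1$ and diagonal $A,B$, this is a monomial with the $2n$ exponents
\begin{equation}\label{eq:exponents}
s(p+a),\ sa,\dots,sa,\qquad s(q+b),\ sb,\dots,sb.
\end{equation}
Recall that a concave monomial on the positive orthant has nonnegative exponents with sum at most $1$. A convex monomial has either no positive exponent, or exactly one positive exponent and degree at least $1$. If $n=2$, the reflection allows us to assume $p,q\ge0$.

Suppose that \eqref{eq:rankone} is convex for all $v,w$. We show that $(p,a)\in(-\mathcal E)\cup\mathcal C_n$.

If $p>1$, then $\Phi(X)=X_{22}^s(\det X)^{as/p}$ is $p$-convex. By Theorem \ref{thm:tri} and \eqref{eq:block},
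\begin{equation}\label{eq:model1}
(\tau^2x_1^{p-2}+x_2^p)^s(x_1\cdots x_n)^{as}
\end{equation}
is convex in $(x,\tau)$. Replace $\tau$ by $k\tau$, divide by $k^{2s}$ and let $k\to\infty$. For $\tau>0$ we get a convex monomial of degree $s\alpha$, in which $\tau$ has a positive exponent. Hence $p-2+a\le0$, $a\le0$ and $\alpha>0$. That is, $(p,a)\in\mathcal C_n$.

If $p<-1$, then $n\ge3$, and $\Phi(X)=((X^{-1})_{11})^s(\det X)^{-as/p}$ is $(-p)$-convex. So
\begin{equation}\label{eq:model2}
(\tau^2x_1^{-2}x_2^p+x_1^p)^s(x_1\cdots x_n)^{as}
\end{equation}
is convex. The same limit gives $\alpha>0$ and, from the exponent of $x_3$, $a\le0$. This is impossible.

If $|p|\le1$ and $(p,a)\notin-\mathcal E$, then exactly one of $p+a,a,\dots,a$ is positive, and $\alpha>0$. Since $n\ge3$ or $p\ge0$, we get $a\le0<p+a$, and so $p>0$. Taking $B=I$ shows that $\normmm{X^s}(\det X)^{as/p}$ is $p$-convex. This function is positive and homogeneous of positive degree, so it is not nonincreasing. By Theorem \ref{thm:rigid}(i), $p=1$, and $(p,a)\in\mathcal C_n$.

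The same reasoning applies to $(q,b)$. Each pair in $\mathcal C_n$ contributes a positive exponent to \eqref{eq:exponents}. So there is at most one such pair, and if there is one, then $s(\alpha+\beta)\ge1$. This proves (i).

Suppose now that \eqref{eq:rankone} is concave for all $v,w$. Then the exponents \eqref{eq:exponents} are nonnegative, and $s(\alpha+\beta)\le1$. If $|p|>1$, Theorem \ref{thm:tri} applied to $-\Phi$ makes \eqref{eq:model1} or \eqref{eq:model2} concave in $\tau\in\mathbb R$. But a positive concave function on $\mathbb R$ is constant. Hence $|p|\le1$, and likewise $|q|\le1$.
\end{proof}

Taking $a=2-p$ and $b=0$ gives the following.

\begin{corollary}\label{cor:beyond}
Let $2\le p<2n/(n-1)$, $-1\le q\le0$, $s>0$ and $s(2n-(n-1)p+q)\ge1$. Then
\[
(A,B)\mapsto(\det A)^{(2-p)s}\normmm{\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s}
\]
is jointly convex on $\Pn\times\Pn$ for every $K\in\Mn$ and every symmetric norm.
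\end{corollary}

\section{Convexity and Concavity of Unitarily Invariant Functions}

We state the characterization for convexity. The one for concavity follows on replacing $\phi$ by $-\phi$.

\begin{theorem}\label{thm:class}
Let $pq\ne0$, let $K\in\Mn$ be invertible, and let $\phi:\Pn\to\mathbb R$ be unitarily invariant and nonconstant. Put $\psi(x)=\phi(\diag(x)^{p+q})$ for $x\in(0,\infty)^n$. Then
\[
\Psi(A,B)=\phi\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)
\]
is jointly convex on $\Pn\times\Pn$ if and only if $p+q\ne0$, $\psi$ is convex, and one of the following holds:
\begin{enumerate}
\item[(i)] $pq>0$, $\psi$ is nonincreasing, and $|p|,|q|\le1$;
\item[(ii)] $pq>0$, $\psi$ is nonincreasing, and $\phi$ is determinantal;
\item[(iii)] $pq<0$, $\psi$ is nondecreasing, and $\min\{|p|,|q|\}\le1\le\max\{|p|,|q|\}\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $p+q=0$ and $\Psi$ is convex. Then $\Psi$ is constant on rays. Given $z,z'\in\Pn\times\Pn$, choose $t>0$ with $y=tz-z'\in\Pn\times\Pn$. For $0<\eps<1$,
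\[
\Psi(z)=\Psi\left((1-\eps)\frac{z'}{1-\eps}+\eps\frac y\eps\right)\le(1-\eps)\Psi(z')+\eps\Psi(y).
\]
Letting $\eps\to0$ shows that $\Psi$ is constant. Then so is $\phi$, a contradiction.

Let $p+q\ne0$. Replacing $(p,q,K,\phi(X))$ by $(-p,-q,(K^*)^{-1},\phi(X^{-1}))$ changes neither $\Psi$ nor $\psi$. We may also exchange the two variables. So assume $p+q>0$ and $p\ge q$, and put $\theta=p/(p+q)$. Now $\phi$ and $\psi$ have the same monotonicity.

\emph{Sufficiency.} Cases (i) and (iii) follow from Lemma \ref{lem:fan} and facts (A) and (B) in the proof of Theorem \ref{thm:weighted}, with $a=b=0$. In case (ii), the function $h(t)=\psi(t,\dots,t)$ is convex and nonincreasing, and $\Psi=h(c\,\Delta(A)^\theta\Delta(B)^{1-\theta})$ with $c>0$. The argument of $h$ is concave, since $0<\theta<1$.

\emph{Necessity.} Write $K=U\Sigma V^*$ with $U,V$ unitary and $\Sigma$ positive diagonal. Take $A=U\Sigma^{-2/p}\diag(x)U^*$ and $B=V\diag(y)V^*$. It follows that $(x,y)\mapsto\psi(x^\theta y^{1-\theta})$ is convex, where the operations are entrywise. Setting $x=y$ shows that $\psi$ is convex.

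Compare $(x,x)$ with the point obtained by multiplying the first coordinates of its two components by $t^{1-\theta}$ and $t^{-\theta}$. The function has the value $\psi(x)$ at both points. At their midpoint we get
\[
\psi(\gamma(t)x_1,x_2,\dots,x_n)\le\psi(x),\qquad
\gamma(t)=\left(\frac{1+t^{1-\theta}}2\right)^\theta\left(\frac{1+t^{-\theta}}2\right)^{1-\theta}.
\]
Here $\gamma$ is continuous and $\gamma(1)=1$. For $t\ne1$, strict concavity or convexity of $u^\theta$ gives $\gamma(t)>1$ if $q>0$, and $\gamma(t)<1$ if $q<0$. By iteration, $\psi$ is nonincreasing if $q>0$ and nondecreasing if $q<0$.

By polar decomposition, every invertible matrix has the form $KB^{q/2}W$ with $B\in\Pn$ and $W$ unitary. So $\phi$ is $p$-convex. In the same way it is $q$-convex. If $q>0$, then either $p\le1$, which is (i), or Theorem \ref{thm:rigid}(ii) gives (ii).

Let $q<0$. Then $\phi$ is not determinantal. Otherwise, for $0<u<v$, choose $x$ with geometric mean $u$ and arithmetic mean $v$. Symmetry and convexity give $\psi(v,\dots,v)\le\psi(x)=\psi(u,\dots,u)$. As $\psi$ is nondecreasing, it would be constant. Now Theorem \ref{thm:rigid}(i) excludes $p<1$, and Theorem \ref{thm:rigid}(iii) excludes $p>2$. Finally, $\phi(X^{-1})$ is nonincreasing and $(-q)$-convex, so Theorem \ref{thm:rigid}(ii) excludes $q<-1$. This is (iii).
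\end{proof}

\begin{corollary}\label{cor:anti}
Let $s>0$, and fix a symmetric anti-norm that is not of the form $c\Delta$ with $c\ge0$. Then $\normmm{(B^{q/2}K^*A^pKB^{q/2})^s}_!$ is jointly concave for every $K\in\Mn$ if and only if $0\le p,q\le1$ and $s(p+q)\le1$.
\end{corollary}

\begin{proof}
Sufficiency is contained in Theorem \ref{thm:weighted}(ii). Conversely, $\normmm{I}_!>0$, so scalar matrices give $p,q\ge0$ and $s(p+q)\le1$. If $p>1$ or $q>1$, Theorem \ref{thm:rigid}(ii) shows that $-\normmm{X^s}_!$ is determinantal. Then $\normmm{X}_!=\normmm{\Delta(X)I}_!=\normmm{I}_!\,\Delta(X)$, a contradiction.
\end{proof}

When $q=0$, convexity no longer forces monotonicity, and the range depends on the dimension.

\begin{theorem}\label{thm:threshold}
Let $p\ne0$. There is a unitarily invariant, non-determinantal $\phi:\Pn\to\mathbb R$ such that $A\mapsto\phi(K^*A^pK)$ is convex for every invertible $K$ if and only if
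\[
|p|\le\frac{2n}{n-1}.
\]
\end{theorem}

\begin{proof}
By inversion we may assume $p>0$. Necessity is Theorem \ref{thm:rigid}(iv). For $p\le2$, one of the functions $\pm\tr X^{1/p}$ works, by Theorem \ref{thm:ECL}. For $2<p<2n/(n-1)$, Corollary \ref{cor:beyond} shows that $(\det X)^{(2-p)s/p}\tr X^s$ works, with $s=1/(2n-(n-1)p)$.

It remains to treat $p=2n/(n-1)$. We take
\[
\phi(X)=(\det X)^{\frac1{np}}\,\omega\!\left(\frac{\tr X}{\Delta(X)}\right),\qquad\omega(u)=\exp(2np^4u^n).
\]
Put $P=P_{p,2-p}$. Since $2-p=-p/n$, we have $\det P(A)=1$. Up to a positive constant, $\phi(K^*A^pK)$ equals $\Delta(A)\,\omega(N(A))$, where
\[
N(A)=\tr CP(A),\qquad C=KK^*/\Delta(KK^*).
\]
This function is homogeneous of degree one. So it suffices to check its second derivative along $A+tH$ at $t=0$, where $\det A=1$ and $H$ is Hermitian with $\tr A^{-1}H=0$. We work in a basis in which $A=\diag(a_1,\dots,a_n)$. Primes on $P$, $N$ and $\Delta$ denote derivatives at $t=0$. Put
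\[
L=A^{-\frac p2}P'A^{-\frac p2},\qquad M=A^{-\frac p2}P''A^{-\frac p2},\qquad h=\tr(A^{-1}H)^2.
\]
Then $\Delta'=0$ and $\Delta''=-h/n$. Differentiating $\log\det P=0$ twice gives $\tr M=\|L\|_2^2$.

\emph{A uniform bound.} In terms of the divided differences of $f(x)=x^p$,
\[
L_{ij}=\frac{f[a_i,a_j]}{(a_ia_j)^{p/2}}H_{ij},\qquad
M_{ik}=\sum_j\frac{2f[a_i,a_j,a_k]\,a_j^p}{f[a_i,a_j]\,f[a_j,a_k]}L_{ij}L_{jk}+\frac pn\,h\,\delta_{ik}.
\]
In particular, $H\mapsto L$ is a linear bijection onto the traceless Hermitian matrices. We have
\[
f[x,y]\ge\max\{x,y\}^{p-1},\qquad 0\le2f[x,y,z]\le p(p-1)\max\{x,y,z\}^{p-2}.
\]
So $h\le\|L\|_2^2$, and the fractions in the formula for $M$ lie in $[0,p(p-1)]$. Hence
\begin{equation}\label{eq:uniform}
\|M\|\le p^2\|L\|_2^2.
\end{equation}

\emph{A lower bound for $N''$.} Write $A^{p/2}CA^{p/2}=\eps I+W$, where $\eps$ is the smallest eigenvalue. Thus $W\ge0$ is singular. The left side has determinant $1$ and trace $N$, so $\eps\ge N^{1-n}$. We have
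\[
N'=\tr WL,\qquad N''=\eps\|L\|_2^2+Q(L),
\]
where $Q(L)=\tr WM$. By \eqref{eq:uniform}, $Q$ is a quadratic form of norm at most $p^2\tr W$.

We claim that $Q(L)\ge0$ when $\tr WL=0$. For each $v$, the function $\langle v,P(A)v\rangle$ is quasi-convex in $A$. Indeed, it is the limit as $r\uparrow p$ of $\langle v,P_{r,2-r}(A)v\rangle$, which is quasi-convex by Theorem \ref{thm:one}. Choose an orthonormal basis $(u_i)$ in which the traceless matrix $W^{1/2}LW^{1/2}$ has zero diagonal, and put $v_i=A^{-p/2}W^{1/2}u_i$. Then $\langle v_i,P'v_i\rangle=0$, so quasi-convexity gives $\langle v_i,P''v_i\rangle\ge0$. Summing over $i$ proves the claim.

For general $L$ and $W\ne0$, let $L_0$ be the orthogonal projection of $L$ onto the traceless Hermitian matrices orthogonal to $W$. If $\xi$ is a unit vector in $\ker W$, then $L-\frac{N'}{\tr W}(I-n\xi\xi^*)$ lies in that subspace. Hence $\|L-L_0\|_2\le n|N'|/\tr W$. Since $Q(L_0)\ge0$,
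\[
Q(L)\ge Q(L)-Q(L_0)\ge-p^2(\tr W)\|L-L_0\|_2\|L+L_0\|_2\ge-2np^2|N'|\,\|L\|_2.
\]
The resulting bound also holds when $W=0$. Therefore
\[
N''\ge\frac\eps2\|L\|_2^2-\frac{2n^2p^4}{\eps}N'^2.
\]

\emph{Conclusion.} With $\omega$ and its derivatives evaluated at $N$,
\[
(\Delta\,\omega(N))''\ge\left(\frac{\eps\omega'}2-\frac\omega n\right)\|L\|_2^2+\left(\omega''-\frac{2n^2p^4}\eps\,\omega'\right)N'^2.
\]
Both coefficients are nonnegative, because $\omega''/\omega'\ge\omega'/\omega=2n^2p^4N^{n-1}\ge2n^2p^4/\eps$.
\end{proof}

\begin{remark}
The threshold is $4$ for $n=2$ and $3$ for $n=3$, and it decreases to the classical value $2$ as $n\to\infty$. Theorem \ref{thm:threshold} decides when non-determinantal $p$-convex unitarily invariant functions exist. Unlike Theorem \ref{thm:class}, it does not list them all.
\end{remark}

\end{document}
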